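\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{A Darmois--Koopman--Pitman Theorem for Ratio Statistics and Scalar
Monotone M-Estimators in Regular Exchangeable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projection theorem for relative $\alpha$-entropy singles out a ratio of
sample sums, which is sufficient for a power-law family in a generalized sense.
We ask when such a statistic is sufficient in Fisher's sense if the observations
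are exchangeable. We treat ratio statistics of any dimension and, for a scalar
parameter, the root of any monotone analytic estimating equation. A deterministic
offset is allowed in the equation. We assume that the directing measures have
smooth positive densities and satisfy a uniform, scale-free Cram\'er condition.
We show that the estimator can then be consistent, and sufficient for infinitely
many sample sizes, in only two situations. Either the summands are independent
and follow an exponential family, or they follow a gamma scale mixture of a
homogeneous exponential family and the joint likelihood is a power law. Both
situations occur. In the second, the estimator is a reparametrized ratio of sums
containing one pseudo-observation, and that pseudo-observation cannot be zero.
\end{abstract}

\noindent\textbf{Keywords:} Darmois--Koopman--Pitman theorem, estimating
equations, exchangeability, power-law family, projection theorem, sufficient
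statistics.

\section{Introduction}

Sufficient statistics of fixed dimension are rare. For independent and
identically distributed (i.i.d.) observations from a regular model with common
support, the theorem of Darmois, Koopman and Pitman
\cite{Darmois,Koopman,Pitman} says that only exponential families have them.

Power-law families behave in several respects as if they were an exception. For
$\alpha>0$, $\alpha\ne1$, and functions $h>0$ and $f=(f_1,\dots,f_k)$, the
\emph{$\alpha$-power-law family} has densities
\begin{equation}\label{eq:powerlaw}
p_\theta(x)\propto[h(x)+\theta\cdot f(x)]^{1/(\alpha-1)}.
\end{equation}
Kumar and Sundaresan \cite{KS} proved a projection theorem for relative
$\alpha$-entropy in which this family takes the place of the exponential family.
Gayen and Kumar \cite{GK17} related that theorem to the estimating equation of
Jones et al.\ \cite{Jones}. They observed that the associated modified
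likelihood depends on the sample, apart from a term free of $\theta$, only
through
\begin{equation}\label{eq:ratio}
\sum_{j=1}^n f(X_j)\Big/\sum_{j=1}^n h(X_j),
\end{equation}
and they called this ratio sufficient with respect to the modified likelihood.
In \cite{GK23} they proved a Darmois--Koopman--Pitman theorem for this notion.
They also identified it with Fisher's sufficiency for a deformed joint law. That
law is normalized separately for each $n$, so it need not describe the first $n$
terms of a single sequence of observations.

This leaves a basic question. Is there a sampling scheme under which the ratio
is sufficient in the ordinary sense, and does ordinary sufficiency then force a
power law? We study the question for infinite exchangeable sequences, and for
estimators $T_n$ defined by an estimating equation
\begin{equation}\label{eq:ee}
\omega(T_n)+\sum_{j=1}^n\psi_{T_n}(X_j)=0.
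\end{equation}
The \emph{offset} $\omega$ is a deterministic function, such as the gradient of
a penalty, and may be zero. The choice $\psi_t=f-th$, $\omega(t)=f_0-th_0$ gives
\begin{equation}\label{eq:ratio0}
T_n=\frac{f_0+\sum_{j}f(X_j)}{h_0+\sum_{j}h(X_j)},
\end{equation}
which is (\ref{eq:ratio}) with one pseudo-observation $(h_0,f_0)$.

Sufficiency for exchangeable sequences has a long history. The characterizations
in \cite{Lauritzen,DF,FLR} start from a statistic that is additive, or that
suffices for prediction, and lead to mixtures of exponential families with an
arbitrary mixing law. Here $T_n$ has to be sufficient only for $\theta$. The
directing measure of the sequence is a random nuisance parameter, which a priori
ranges over an infinite-dimensional set. Marginal sufficiency of this kind
appears, with improper priors, in the examples of Dawid, Stone and Zidek
\cite{DSZ}. It is also well known that gamma mixtures of exponential laws are
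power laws; in physics this is a standard explanation of Tsallis distributions
\cite{WW,BC}. Our subject is the converse, for which we know of no earlier
result.

Suppose that the regularity conditions of Section~\ref{sec:main} hold, and that
$T_n$ is consistent and is sufficient for infinitely many $n$. We prove the
following.
\begin{itemize}
\item[(a)] Sufficiency implies a projection theorem: each directing measure of
the model is an $I$-projection of a directing measure belonging to any nearby
parameter value.
\item[(b)] For a scalar parameter, the estimating function must be $f-th$, up to
a factor depending on $t$ and a change of parameter.
\item[(c)] For $\psi_t=f-th$, in any dimension, the likelihood is exponential or
a power law. In the second case the mixing law must be gamma and the estimator
must be (\ref{eq:ratio0}).
\item[(d)] In the settings of (b) and (c), only the exponential case is possible
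if the offset is zero, if the estimating function is bounded, or if the
observations are real valued.
\end{itemize}

Section~\ref{sec:main} states the main theorem. Items (a) and (b) are proved in
Sections~\ref{sec:proj} and~\ref{sec:scalar}, and items (c) and (d) in
Section~\ref{sec:dich}. Section~\ref{sec:summary} is a summary, and
Appendix~\ref{app} proves a local limit theorem used along the way.

\section{Exchangeable Models and Estimating Equations}\label{sec:main}

Let $\X\subset\R^d$ and $\Theta\subset\R^k$ be open and connected, and let
$\mathbb T\supset\Theta$ be an open convex subset of $\R^k$. We write
$\nu g=\int g\,d\nu$, and $I(Q,\nu)$ for relative entropy. A dot denotes the
derivative in $t$. By de Finetti's theorem, a model for an infinite exchangeable
sequence in $\X$ has the form
\[
P_\theta=\int\nu^{\infty}\,\pi_\theta(d\nu),\qquad\theta\in\Theta,
\]
where $\pi_\theta$ is a law on the probability measures on $\X$, which carry the
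weak topology. We call $\nu$ the \emph{directing measure}, and write
$P^n_\theta$ for the law of $(X_1,\dots,X_n)$. Our regularity conditions are as
follows.

\begin{itemize}
\item[(A1)] The maps $(x,t)\mapsto\psi_t(x)\in\R^k$ and
$t\mapsto\omega(t)\in\R^k$ are $C^1$ on $\X\times\mathbb T$ and $\mathbb T$, and
$\psi_t(x)$ is real analytic in $t$. For $v\neq0$ we have
$v^T\dot\psi_t(x)v<0$ and $v^T\dot\omega(t)v\le0$. Equation (\ref{eq:ee}) has a
solution in $\mathbb T$ for every sample.
\item[(A2)] For each $\theta$, $\pi_\theta$-almost every $\nu$ has a positive
$C^1$ density on $\X$.
\item[(A3)] For each point of $\Theta$ there are a complex neighbourhood
$\mathcal V$, a continuous function $F>0$ on $\X$ and a constant $M$ with the
following properties. The function $\psi_t(x)$ extends holomorphically to
$t\in\mathcal V$, with $|\psi_t(x)|\le F(x)$. For
$\theta\in\mathcal V\cap\Theta$ and $\pi_\theta$-almost every $\nu$,
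\begin{equation}\label{eq:cramer}
\sigma_\theta(\nu)^2:=\min_{|v|=1}\nu[(v\cdot\psi_\theta)^2]\in(0,\infty)
\quad\text{and}\quad
\nu\exp\Big(\frac{F}{M\sigma_\theta(\nu)}\Big)\le2.
\end{equation}
\end{itemize}

By (A1), the solution $T_n$ is unique and is a $C^1$ function of the sample. By
(A2), $P_\theta^n$ has a positive density $p^n_\theta$. Condition (A3) is
Cram\'er's condition for the standardized estimating function, required
uniformly over the directing measures. It places no bound on their scale. We call
$T_n$ \emph{consistent} if $T_n\to\theta$ in $P_\theta$-probability for every
$\theta\in\Theta$.

Given $h$ and $f$, put
\[
Z=(h,f):\X\to\R^{k+1},\qquad S_n=\sum_{j=1}^nZ(X_j).
\]
A nonzero measure $\mu$ on $\R^{k+1}$ is \emph{homogeneous of degree $a$} if
$\mu(rA)=r^a\mu(A)$ for all $r>0$ and all Borel sets $A$. There are two
constructions of a consistent and sufficient estimator.

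\begin{enumerate}
\item \emph{Exponential models.} Take i.i.d.\ observations from a regular
exponential family with canonical statistic $f$ and mean parameter $\theta$, and
let $\psi_t=f-t$, $\omega=0$.

\item \emph{Power-law models.} Let $m$ be a measure on $\X$ whose image $\mu$
under $Z$ is homogeneous of degree $a>0$. Suppose that
$e^{-\zeta_\theta\cdot z}\mu(dz)$ is a probability measure with mean
proportional to $(1,\theta)$. Choose $b>0$ and $s_0=(h_0,f_0)$ with $h_0\ge0$
and $\zeta_\theta\cdot s_0>0$ for all $\theta$. Draw $\lambda$ from the gamma
law with shape $b$ and rate $\zeta_\theta\cdot s_0$. Given $\lambda$, draw the
$X_j$ independently from $\lambda^ae^{-\lambda\zeta_\theta\cdot Z}m$. The joint
density with respect to $m^n$ is
\[
\frac{\Gamma(na+b)}{\Gamma(b)}\,
\frac{(\zeta_\theta\cdot s_0)^b}{[\zeta_\theta\cdot(s_0+S_n)]^{na+b}}.
\]
For the estimator (\ref{eq:ratio0}), $s_0+S_n$ is a positive multiple of
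$(1,T_n)$. So $T_n$ is sufficient for every $n$, by the factorization theorem.
It is consistent by the law of large numbers.
\end{enumerate}

For an instance of the second construction, take $\X=\R^d\setminus\{0\}$ with
$d\ge2$. Let $h(x)=|x|^2$, and let $f$ list the distinct entries of $xx^T$ except
one diagonal entry. With Lebesgue measure as $m$ we get $a=d/2$. The
observations are jointly Student distributed, $\theta$ is their scatter matrix
normalized to trace one, and $T_n$ is $A_0+\sum_jX_jX_j^T$ normalized in the same
way, for a fixed positive definite $A_0$. Conditions (A1)--(A3) hold with $F$ a
multiple of $|x|^2$, since the law of $F/\sigma_\theta(\nu)$ does not depend on
$\lambda$.

The main result says that, at the level of the variables $Z(X_j)$, nothing else
can happen.

\begin{theorem}\label{thm}
Assume (A1)--(A3), and assume that either $k=1$ or $\psi_t=f-th$ with $h>0$.
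Suppose that $T_n$ is consistent, and that the set $\mathcal N$ of those $n$ for
which $T_n$ is sufficient for $\{P^n_\theta:\theta\in\Theta\}$ is infinite. Then
\begin{equation}\label{eq:form}
\psi_t=w(t)\,[f-\tau(t)h],\qquad t\in\Theta,
\end{equation}
where $h>0$, $f$ and $w>0$ are $C^1$ functions, and $\tau$ is a diffeomorphism
of $\Theta$ onto an open subset of $\R^k$. Moreover, there are a measure $\mu$
on $\R^{k+1}$, vectors $\zeta_\theta$ with
$\int e^{-\zeta_\theta\cdot z}\mu(dz)=1$, and functions $H_n$ free of $\theta$,
such that exactly one of the following holds.
\begin{itemize}
\item[(E)] A linear combination of $h,f_1,\dots,f_k$ is identically $1$. Under
$P_\theta$ the $Z(X_j)$ are i.i.d.\ with law $e^{-\zeta_\theta\cdot z}\mu(dz)$,
and
\[
p_\theta^n=H_n\exp(-\zeta_\theta\cdot S_n),\qquad n\in\mathcal N.
\]
\item[(P)] The measure $\mu$ is homogeneous of some degree $a>0$. There are $b>0$
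and $s_0=(h_0,f_0)$ such that, under $P_\theta$, the $Z(X_j)$ are conditionally
i.i.d.\ with law $\lambda^ae^{-\lambda\zeta_\theta\cdot z}\mu(dz)$ given a gamma
variable $\lambda$ with shape $b$ and rate $\zeta_\theta\cdot s_0>0$. The offset
is $\omega(t)=w(t)[f_0-\tau(t)h_0]$ on $\Theta$, and
\begin{equation}\label{eq:lik}
p^n_\theta=H_n\,(\zeta_\theta\cdot s_0)^b\,
[\zeta_\theta\cdot(s_0+S_n)]^{-(na+b)},\qquad n\in\mathcal N.
\end{equation}
\end{itemize}
\end{theorem}

In case (P), $\tau(T_n)$ is the ratio in (\ref{eq:ratio0}) whenever
$T_n\in\Theta$. Relative to the measure $H_n\,dx$, the likelihood (\ref{eq:lik})
is a power of a linear form, as in (\ref{eq:powerlaw}), with
$\alpha=1-1/(na+b)$. So the range $\alpha>1$, which is the one used in robust
estimation, does not arise.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm}, each of the following implies (E):
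\begin{itemize}
\item[(a)] $\omega=0$;
\item[(b)] $\psi_\theta$ is bounded for some $\theta\in\Theta$;
\item[(c)] $d=1$.
\end{itemize}
\end{corollary}

In case (E), the ratio (\ref{eq:ratio}) determines $S_n$. Under the hypotheses of
the theorem, therefore, the ratio without a pseudo-observation is sufficient only
when it is equivalent to a sample mean.

\begin{remark}
Several of the hypotheses cannot simply be omitted.
\begin{itemize}
\item[(a)] Without consistency, one may mix an exponential family by arbitrary
laws, and the sample mean of its canonical statistic stays sufficient.
\item[(b)] Without densities, sufficiency may be vacuous. If $f$ takes rationally
independent values on a finite alphabet, then $\sum_jf(X_j)$ determines the
empirical measure.
\item[(c)] The form of the statistic has to be restricted. Let $U$ be uniform on
the unit circle and, given $U$, let the $X_j$ be i.i.d.\ $N(\theta U,I_2)$, where
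$\theta>0$. Then $|\sum_jX_j|/n$ is consistent and sufficient, and the likelihood
involves a Bessel function.
\item[(d)] For $k\ge2$, the form (\ref{eq:form}) is not automatic. A product of
two power-law models has a sufficient pair of ratios with different denominators.
\end{itemize}
\end{remark}

\section{Sufficiency and Projections}\label{sec:proj}

From now on we assume (A1)--(A3), that $T_n$ is consistent, and that $\mathcal N$
is infinite. In this section $k$ and $\psi$ are otherwise arbitrary.

Fix $\theta_0\in\Theta$, take $F$ and $M$ from (A3), and let $V\subset\Theta$ be
a small ball centred at $\theta_0$. By Cauchy's estimates, each $t$-derivative of
$\psi_t$ is bounded on $V$ by a constant multiple of $F$. Divide (\ref{eq:ee}) by
$n$ and use consistency and the law of large numbers. This shows that, for
$\theta\in V$, we have $\nu\psi_\theta=0$ for $\pi_\theta$-almost every $\nu$.

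Let $\cG_\theta$ consist of those $\nu$ in the support of $\pi_\theta$ that have
a positive $C^1$ density and satisfy (\ref{eq:cramer}) and $\nu\psi_\theta=0$.
This set has full measure, so it is dense in the support. Let
\[
\cC_\theta=\{\nu\in\operatorname{supp}\pi_\theta:\ \nu\text{ is equivalent to
Lebesgue measure on }\X\}\supset\cG_\theta .
\]
We claim that
\begin{equation}\label{eq:support}
\nu\psi_\theta=0\quad\text{and}\quad\nu e^{\varepsilon F}<\infty
\text{ for some }\varepsilon>0,\qquad\text{for all }\nu\in\cC_\theta,\
\theta\in V.
\end{equation}
Indeed, let $\nu_j\in\cG_\theta$ converge weakly to $\nu$, and put
$\sigma_j=\sigma_\theta(\nu_j)$. Since $\nu_jF^2\ge\sigma_j^2$ and
$\nu_jF^4\le C\sigma_j^4$, the Paley--Zygmund inequality bounds
$\nu_j(F\ge\sigma_j/2)$ away from zero. The $\nu_j$ are tight and $F$ is
continuous, so the $\sigma_j$ are bounded. Hence $\nu_je^{\varepsilon F}\le2$ for
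a fixed $\varepsilon>0$, and (\ref{eq:support}) follows by uniform integrability.

We need a local limit theorem, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:llt}
Let $t\in V$, and let $Q$ have a positive $C^1$ density, with $Q\psi_t=0$ and
$QF^2<\infty$. Under $Q^n$, the law of $\sqrt n(T_n-t)$ converges in total
variation to a nondegenerate normal law.
\end{lemma}

The next lemma is the projection theorem announced in the introduction. It says
that each $\nu'\in\cC_t$ is the forward $I$-projection, in the sense of
\cite{Cs75}, of some $\nu\in\cC_\theta$ on the linear family $\{Q:Q\psi_t=0\}$.
Moreover, $I(\nu',\nu)$ depends only on $\theta$ and $t$.

\begin{lemma}\label{lem:proj}
If $V$ is small enough, there is a function $J$ on $V\times V$, with
$0\le J(\theta,t)\le C|\theta-t|^2$, that has the following property. For all
$\theta,t\in V$ and $\nu'\in\cC_t$ there is $c\in\R^k$ such that
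\[
e^{c\cdot\psi_t-J(\theta,t)}\,\nu'\in\cC_\theta .
\]
\end{lemma}

\begin{proof}
(a) \emph{Definition of $J$.} Let $\nu\in\cG_\theta$ and
$Y=\psi_t/\sigma_\theta(\nu)$. By (\ref{eq:cramer}) and
$|\psi_t-\psi_\theta|\le C|t-\theta|F$, we have $|\nu Y|\le C|t-\theta|$. If $V$
is small, the eigenvalues of the covariance matrix of $Y$ are also at least
$1/2$. The convex function $\beta\mapsto\log\nu e^{\beta\cdot Y}$ has third
derivatives bounded on $|\beta|\le1/(2M)$, uniformly in $\nu$, $\theta$ and $t$.
After shrinking $V$, it therefore has a unique minimizer $\beta$, with
$|\beta|\le C|t-\theta|\le1/(2M)$. Denote the minimum by $-I_\nu$. Then
$0\le I_\nu\le C|t-\theta|^2$. The probability measure
\[
R_\nu=e^{\beta\cdot Y+I_\nu}\nu
\]
satisfies the hypotheses of Lemma~\ref{lem:llt}, and $I(R_\nu,\nu)=I_\nu$. Let
$J=J(\theta,t)$ be the $\pi_\theta$-essential infimum of $I_\nu$.

(b) \emph{A lower bound for the likelihood ratio.} Let $n\to\infty$ through
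$\mathcal N$. By sufficiency, $dP_\theta^n/dP_t^n=g_n(T_n)$ for some function
$g_n$. Fix $\delta>0$ and let $A_n=\{g_n<e^{-n(J+3\delta)}\}$. We show that
\begin{equation}\label{eq:An}
P_t(T_n\in A_n)\to0.
\end{equation}
We have $P_\theta(T_n\in A_n)\le e^{-n(J+3\delta)}$. So
$\sum_ne^{n(J+2\delta)}\nu^n(T_n\in A_n)$ has finite $\pi_\theta$-integral.
Choose $\nu\in\cG_\theta$ for which this sum is finite and $I_\nu<J+\delta$. Then
\[
R_\nu^n(T_n\in A_n)\le e^{n(J+2\delta)}\nu^n(T_n\in A_n)
+R_\nu^n\Big(\frac{dR^n_\nu}{d\nu^n}>e^{n(J+2\delta)}\Big)\to0,
\]
by the law of large numbers. Any two nondegenerate normal laws are equivalent.
Hence Lemma~\ref{lem:llt} gives $Q^n(T_n\in A_n)\to0$ for every $Q\in\cG_t$.
Integrating with respect to $\pi_t$ proves (\ref{eq:An}).

(c) \emph{Approximate projections.} Let $U$ be a closed convex neighbourhood of
$\nu'$, defined by bounds on the integrals of finitely many bounded continuous
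functions. Let $\widehat P_n$ be the empirical measure. As $\nu'$ is in the
support of $\pi_t$, we have $\liminf P_t(\widehat P_n\in U)>0$. By (\ref{eq:An}),
for large $n\in\mathcal N$,
\[
P_\theta(\widehat P_n\in U)\ge
e^{-n(J+3\delta)}P_t(\widehat P_n\in U,\ T_n\notin A_n)\ge e^{-n(J+4\delta)}.
\]
On the other hand, Csisz\'ar's inequality \cite[Th.~1]{Cs84} gives, for such a
set $U$ and every $\nu$,
\[
\nu^n(\widehat P_n\in U)\le\exp\Big(-n\inf_{Q\in U}I(Q,\nu)\Big).
\]
Integrate this over $\nu$, and let $\delta$ and $U$ shrink. We obtain
$\nu_j\in\cG_\theta$ and probability measures $Q_j$ with
\[
I_{\nu_j}\ge J,\qquad Q_j\to\nu'\text{ weakly},\qquad
\limsup_j I(Q_j,\nu_j)\le J.
\]

(d) \emph{Passage to the limit.} Along a subsequence, $\nu_j$ converges vaguely
to a measure $\nu$ of mass at most one. Lower semicontinuity of relative entropy,
on the one-point compactification of $\X$, gives
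$I(\nu',\nu)=\nu'\log(d\nu'/d\nu)\le J$. In particular $\nu\ne0$. Since $F$ is
positive and continuous, (\ref{eq:cramer}) now shows that the numbers
$\sigma_\theta(\nu_j)$ are bounded away from zero. We may thus write
$R_{\nu_j}=e^{-c_j\cdot\psi_t+I_{\nu_j}}\nu_j$ and assume that $c_j\to c$ and
$I_{\nu_j}\to I_\infty\ge J$.

The measures $R_{\nu_j}$ converge vaguely to $R=e^{-c\cdot\psi_t+I_\infty}\nu$,
which has mass at most one. Since $\nu'\psi_t=0$,
\[
I(\nu',R)=I(\nu',\nu)-I_\infty\le J-I_\infty\le0.
\]
This forces $R=\nu'$ and $I_\infty=J$, that is, $\nu=e^{c\cdot\psi_t-J}\nu'$.
Since their vague limit is a probability measure, the $R_{\nu_j}$ are tight. By
(a) and (\ref{eq:cramer}),
\[
R_{\nu_j}\big[(d\nu_j/dR_{\nu_j})^2\big]\le\nu_je^{c_j\cdot\psi_t}\le2,
\]
so the $\nu_j$ are tight too. Hence $\nu_j\to\nu$ weakly, and $\nu$ lies in the
support of $\pi_\theta$. Being equivalent to $\nu'$, it belongs to $\cC_\theta$.
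\end{proof}

We next extend this property from the directing measures to the exponential
family that they generate, which may be infinite dimensional. Let $E$ be the
closed linear span of the components $\psi^i_t$, $t\in V$, in the norm
$\sup|u|/F$. Its members are continuous functions. By Cauchy's estimates,
$t\mapsto\psi_t$ is analytic with values in $E^k$. For small $V$, its Taylor
coefficients at $\theta_0$ span a dense subspace of $E$.

Fix $\nu_0\in\cC_{\theta_0}$. For $u\in E$ near $0$ put
\[
\Lambda(u)=\log\nu_0e^u,\qquad\nu_u=e^{u-\Lambda(u)}\nu_0 .
\]
By (\ref{eq:support}), $\Lambda$ is analytic near $0$. By the analytic implicit
function theorem in Banach spaces, the equation $\nu_u\psi_\theta=0$ defines an
analytic function $\theta(u)$ with $\theta(0)=\theta_0$. Its derivative is
\begin{equation}\label{eq:dtheta}
D\theta(u)[v]=-(\nu_u\dot\psi_{\theta(u)})^{-1}\Cov_{\nu_u}(\psi_{\theta(u)},v).
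\end{equation}
In particular, the linear map $c\mapsto D\theta(u)[c\cdot\psi_{\theta(u)}]$ is
invertible. We write $\partial_1J$ for the gradient of $J$ in its first argument.

\begin{lemma}\label{lem:identity}
The function $J$ is analytic near $(\theta_0,\theta_0)$. For all $u\in E$ near
$0$, all $t$ near $\theta_0$ and all $c\in\R^k$,
\begin{equation}\label{eq:key}
D\Lambda(u)[c\cdot\psi_t]=\partial_1J(\theta(u),t)\cdot D\theta(u)[c\cdot\psi_t].
\end{equation}
\end{lemma}

\begin{proof}
Put $N_cu=u+c\cdot\psi_{\theta(u)}$ and
$\mathcal A=\{u:\nu_u\in\cC_{\theta(u)}\}$. Note that $0\in\mathcal A$.

(a) We first show that, for small $u\in\mathcal A$ and small $c$, we have
$N_cu\in\mathcal A$ and
\begin{equation}\label{eq:move}
\Lambda(N_cu)-\Lambda(u)=J(\theta(N_cu),\theta(u)).
\end{equation}
Apply Lemma~\ref{lem:proj} with $\nu'=\nu_u$, $t=\theta(u)$ and
$\theta=\theta(N_cu)$. It gives a vector $c'$ with
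$\log\nu_ue^{c'\cdot\psi_t}=J(\theta,t)=O(|c|^2)$. The left side is convex in
$c'$ and vanishes at $0$ together with its gradient. Its Hessian is uniformly
positive definite on a fixed ball. So $c'=O(|c|)$. The measure $\nu_{N_{c'}u}$
lies in $\cC_\theta$, whence $\theta(N_{c'}u)=\theta$ by (\ref{eq:support}). By
(\ref{eq:dtheta}), the map $c\mapsto\theta(N_cu)$ is injective on a fixed small
ball. Thus $c'=c$, which proves the claim.

The map $(c_1,c_2)\mapsto(\theta(N_{c_2}N_{c_1}0),\theta(N_{c_1}0))$ is an
analytic local diffeomorphism at $0$. Hence (\ref{eq:move}) shows that $J$ is
analytic near $(\theta_0,\theta_0)$.

(b) Let $\mathscr I$ be the set of germs at $0$ of real analytic functions on $E$
that vanish on $\mathcal A$. We show that $\mathscr I=\{0\}$, by a Lie bracket
argument of the kind familiar from analytic differential systems \cite{Nagano}.

Let $\mathscr L$ be the set of germs of analytic vector fields $Y$ such that
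$Y\mathscr I\subset\mathscr I$. It is closed under sums, multiplication by
analytic functions, and Lie brackets. For a multi-index $\gamma$, consider the
field $Y_i^\gamma(u)=(\partial_t^\gamma\psi^i_t)|_{t=\theta(u)}$. Write $Y_i$ for
$Y^0_i$, and $\gamma+l$ for $\gamma$ with its $l$th entry raised by one.

Let $G\in\mathscr I$. By (a), $G(N_cu)=0$ for small $u\in\mathcal A$ and small
$c$. Differentiating once and twice in $c$ shows that $Y_iG$ and $D^2G[Y_i,Y_j]$
belong to $\mathscr I$. So $Y_i\in\mathscr L$. Next,
\[
Y_jY_iG=D^2G[Y_i,Y_j]+\sum_l(Y_j\theta_l)\,Y_i^{0+l}G ,
\]
and the matrix $(Y_j\theta_l)$ is invertible. So $Y_i^{0+l}\in\mathscr L$.
Finally,
\[
[Y_j,Y_i^\gamma]=\sum_l(Y_j\theta_l)\,Y_i^{\gamma+l}
-\sum_l(Y_i^\gamma\theta_l)\,Y_j^{0+l},
\]
and induction gives $Y_i^\gamma\in\mathscr L$ for all $\gamma$.

Suppose that $G\neq0$, and let $D^rG(0)$ be its first nonzero derivative at $0$.
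For any $r$ fields $W_1,\dots,W_r$ among the $Y_i^\gamma$,
\[
D^rG(0)[W_1(0),\dots,W_r(0)]=(W_1\cdots W_rG)(0)=0 .
\]
The vectors $Y_i^\gamma(0)$ span a dense subspace of $E$, so this is a
contradiction.

(c) Apply (b) to the Taylor coefficients in $c$ of the difference of the two
sides of (\ref{eq:move}). It follows that (\ref{eq:move}) holds for all small
$u\in E$ and all small $c$.

Now let $u$ be small and $t$ near $\theta_0$. By the implicit function theorem,
$\Lambda$ has a minimizer $u'$ near $0$ on the plane $\{u+c\cdot\psi_t\}$. It
satisfies $\nu_{u'}\psi_t=0$. Thus $\theta(u')=t$, and $u=N_cu'$ for a small $c$.
By (\ref{eq:move}),
\[
\Lambda(u)-J(\theta(u),t)=\Lambda(u').
\]
The right side does not change when $u$ moves within that plane. Differentiating
along the plane gives (\ref{eq:key}).
\end{proof}

\section{Estimating Equations with a Scalar Parameter}\label{sec:scalar}

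When $k=1$, identity (\ref{eq:key}) forces $E$ to have dimension two.

\begin{lemma}\label{lem:scalar}
If $k=1$, then $\psi$ has the form (\ref{eq:form}), with $h,f,w,\tau$ as in
Theorem~\ref{thm}. Further, $\psi_t$ is a linear combination of $h$ and $f$ for
every $t\in\mathbb T$.
\end{lemma}

\begin{proof}
Let $u$ be near $0$, and let $r,s,t$ be near $\theta_0$ and different from
$\theta(u)$. By (A1), $m_t(u):=\nu_u\psi_t\ne0$. Define
\[
\phi_t(u)=\frac{\psi_t}{m_t(u)}\in E,\qquad
K_{st}(u)=\Cov_{\nu_u}(\phi_s(u),\phi_t(u)).
\]
Let $L_t$ denote differentiation along the vector field $\phi_t$. Then
$L_s\log|m_t|=K_{st}$, and therefore
\begin{equation}\label{eq:bracket}
[L_s,L_t]=K_{st}\,(L_s-L_t).
\end{equation}
Identity (\ref{eq:key}) reads $m_t=\partial_1J(\theta,t)\,D\theta[\psi_t]$. Thus
\[
L_t\theta=\chi_t(\theta),\qquad\text{where }
\chi_t(\theta)=1/\partial_1J(\theta,t).
\]
It also shows that $\partial_1J(\theta_0,t)$ has a nonzero $t$-derivative at
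$\theta_0$. Hence $t\mapsto\chi_t(\theta)$ is injective, with nonzero derivative,
in the range considered. Let a prime denote $\partial/\partial\theta$. Applying
(\ref{eq:bracket}) to the function $\theta$ gives
\[
K_{st}=\frac{\chi_s\chi_t'-\chi_t\chi_s'}{\chi_s-\chi_t}.
\]
The right side extends analytically to $s=t$. So $K_{st}$ depends on $u$ only
through $\theta(u)$.

The third joint cumulant of $\phi_r,\phi_s,\phi_t$ under $\nu_u$ is
\[
\frac{L_t(m_rm_sK_{rs})}{m_rm_s}=\chi_tK_{rs}'+K_{rs}(K_{rt}+K_{st}).
\]
It is symmetric in $s$ and $t$. With $B_{st}=K_{st}/(\chi_s\chi_t)$, this
symmetry says that
\begin{equation}\label{eq:sym}
\frac{K'_{rs}}{\chi_s}-\frac{K'_{rt}}{\chi_t}=B_{st}(K_{rt}-K_{rs}).
\end{equation}
Set $u=0$, and add (\ref{eq:sym}) over $(s,t)=(t_1,t_2),(t_2,t_3),(t_3,t_1)$. The
left sides cancel. Hence the function
\[
\Delta=(B_{t_3t_1}-B_{t_1t_2})\phi_{t_1}+(B_{t_1t_2}-B_{t_2t_3})\phi_{t_2}
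+(B_{t_2t_3}-B_{t_3t_1})\phi_{t_3}
\]
is uncorrelated with every $\phi_r$, and so with itself. It has mean zero because
$\nu_0\phi_t=1$. Being continuous, $\Delta$ vanishes identically.

Suppose that $\dim E\ge3$. Then $\psi_{t_1},\psi_{t_2},\psi_{t_3}$ are linearly
independent on an open box of triples close to $\theta_0$ and avoiding it. On
this box $B_{t_1t_2}=B_{t_2t_3}=B_{t_3t_1}$. So $B_{t_1t_2}$ depends on neither
$t_1$ nor $t_2$ there. But
\[
B_{st}=\frac{\Cov_{\nu_0}(\psi_s,\psi_t)}{D\theta(0)[\psi_s]\;D\theta(0)[\psi_t]}
\]
is analytic on a whole square around $(\theta_0,\theta_0)$, and so is constant on
that square. The covariance kernel of the $\psi_t$ then has rank one. Hence the
$\psi_t$ span a space of dimension one modulo constants, which contradicts
$\dim E\ge3$.

Thus $\dim E\le2$. The function $f=\psi_{\theta_0}$ is nonzero and has mean zero,
while $h=-\dot\psi_{\theta_0}$ is positive. They therefore form a basis of $E$.
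They are $C^1$, since $E$ is spanned by two of the $\psi_t$. By analyticity,
$\psi_t=w(t)f-\tilde w(t)h$ on all of $\mathbb T$, with $w,\tilde w$ analytic and
$w(\theta_0)=1$.

For $t\in\Theta$, the function $\psi_t$ is nonzero and has mean zero under the
members of $\cC_t$, so it changes sign. Hence $w(t)\ne0$, and so $w>0$ on
$\Theta$. Put $\tau=\tilde w/w$. At a zero $x$ of $\psi_t$ we have
$0>\dot\psi_t(x)=-w(t)\dot\tau(t)h(x)$. Thus $\dot\tau>0$.
\end{proof}

\section{Exponential and Power-Law Families}\label{sec:dich}

We now assume all the hypotheses of Theorem~\ref{thm}. By Lemma~\ref{lem:scalar},
or by assumption, (\ref{eq:form}) holds and $T_n$ is a function of $S_n$. Write
\[
\hat t=(1,\tau(t)),\qquad t\in\Theta .
\]
For $\nu\in\cC_t$ we have $\nu Z=(\nu h)\hat t$. The functions $c\cdot\psi_t$ are
exactly the functions $\eta\cdot Z$ with $\eta\perp\hat t$. If $\eta\cdot Z=0$,
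taking means gives $\eta\perp\hat t$, and then $\sigma_t>0$ gives $\eta=0$. So
the components of $Z$ are linearly independent, and we identify $E$ with
$\R^{k+1}$ through $u=\eta\cdot Z$.

We determine first the directing measures and then the mixing law.

\begin{lemma}\label{lem:family}
There are a measure $\mu$ on $\R^{k+1}$ and vectors $\zeta_\theta$, with
$\int e^{-\zeta_\theta\cdot z}\mu(dz)=1$, for which the following hold.
\begin{itemize}
\item[(a)] If $1\in E$, then $Z$ has law $e^{-\zeta_\theta\cdot z}\mu(dz)$ under
every $\nu\in\cC_\theta$.
\item[(b)] If $1\notin E$, then $\mu$ is homogeneous of some degree $a>0$. Under
every $\nu\in\cC_\theta$, $Z$ has law
$\lambda^ae^{-\lambda\zeta_\theta\cdot z}\mu(dz)$ for some
$\lambda=\lambda(\nu)>0$. We have $\zeta_\theta\cdot z>0$ for $\mu$-almost every
$z$. The vectors $\zeta_\theta$ span $\R^{k+1}$, and no two of them are
proportional.
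\end{itemize}
\end{lemma}

\begin{proof}
Fix $\theta_0$ and $\nu_0\in\cC_{\theta_0}$, and let
$\Phi(\eta)=(\Lambda(\eta),\theta(\eta))$. The kernel of $D\Lambda(0)$ is
$\hat\theta_0^\perp$, and $D\theta(0)$ is injective on it by (\ref{eq:dtheta}).
So $\Phi$ is a local diffeomorphism at $0$. By (\ref{eq:key}), the row vector
\begin{equation}\label{eq:row}
\big(1,\,-\partial_1J(\theta(\eta),t)\big)\,D\Phi(\eta)
\end{equation}
annihilates $\hat t^\perp$. It is therefore a nonzero multiple of $\hat t$.

Let $\tilde\nu_0$ be any member of $\cC_{\theta_0}$, with associated map
$\tilde\Phi=(\tilde\Lambda,\tilde\theta)$. The same statement holds for
$\tilde\Phi$, with the same function $J$. For small $s$ and $\eta$ define
\[
\Xi_s(\eta)=\Phi^{-1}\big(\tilde\Phi(\eta)+(s,0)\big).
\]
Then $\theta(\Xi_s\eta)=\tilde\theta(\eta)$. By (\ref{eq:row}), each $\hat t$
with $t$ near $\theta_0$ is a left eigenvector of
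$D\Xi_s(\eta)=D\Phi(\Xi_s\eta)^{-1}D\tilde\Phi(\eta)$. The multiples of these
vectors fill an open set, so $D\Xi_s(\eta)$ is a scalar matrix. The $i$th
component of $\Xi_s$ then depends only on $\eta_i$. As $k+1\ge2$, the scalar does
not depend on $\eta$. Thus
\begin{equation}\label{eq:affine}
\Lambda\big(\rho(s)\eta+e(s)\big)=\tilde\Lambda(\eta)+s
\end{equation}
for smooth functions $\rho(s)\in\R$ and $e(s)\in\R^{k+1}$, with $e(0)=0$.

Taking $s=0$ shows that the law of $Z$ under $\tilde\nu_0$ is the law of
$\rho(0)Z$ under $\nu_0$. Here $\rho(0)>0$ because $h>0$. So \emph{the laws of
$Z$ under the members of $\cC_{\theta_0}$ are rescalings of one another.} If
$1\in E$, they are carried by one hyperplane that misses the origin, and hence
they coincide.

Suppose that $1\notin E$. Take $\tilde\nu_0=\nu_0$, so that $\rho(0)=1$, and
differentiate (\ref{eq:affine}) at $s=0$:
\[
\big(\rho'(0)\eta+e'(0)\big)\cdot\nabla\Lambda(\eta)=1 .
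\]
If $\rho'(0)=0$, then $e'(0)\cdot Z$ has mean one and variance zero, contrary to
$1\notin E$. So $(\eta-\eta_*)\cdot\nabla\Lambda(\eta)=-a$ for some vector
$\eta_*$ and some $a\ne0$. Let $\mu$ be the law of $Z$ under $\nu_0$ multiplied
by $e^{\eta_*\cdot z}$. For $\zeta$ near $\eta_*$, its Laplace transform
\[
\ell(\zeta)=\int e^{-\zeta\cdot z}\mu(dz)=e^{\Lambda(\eta_*-\zeta)}
\]
satisfies $\ell(r\zeta)=r^{-a}\ell(\zeta)$ for $r$ near $1$. Uniqueness of
Laplace transforms gives $\mu(rA)=r^a\mu(A)$ for $r$ near $1$, and hence for all
$r>0$. Convexity of $\log\ell$ gives $a>0$. By homogeneity, the rescalings of a
law $e^{-\zeta\cdot z}\mu(dz)$ are the laws
$\lambda^ae^{-\lambda\zeta\cdot z}\mu(dz)$.

In both cases, then, the laws of $Z$ arising from one $\cC_\theta$ are
exponential tilts of one another. Lemma~\ref{lem:proj} links nearby values of
$\theta$ by exponential tilts, and $\Theta$ is connected. So a single $\mu$
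serves for all $\theta$. The normalizing constants can be absorbed in
$\zeta_\theta$, using $1\in E$ in case (a) and homogeneity in case (b).

It remains to check the last assertions of (b). The cone
$\{\zeta_\theta\cdot z\le0\}$ has $\mu$-measure at most one, so by homogeneity it
is null. Proportional vectors $\zeta_\theta,\zeta_{\theta'}$ would give
proportional means, and hence $\theta=\theta'$. Finally, the values of $Z$ lie in
no affine hyperplane, so a tilt of $\mu$ determines its exponent. By part (a) of
the proof of Lemma~\ref{lem:identity}, every vector
$\lambda(\nu_0)\zeta_{\theta_0}+\eta$ with small $\eta\perp\hat\theta_0$ is
therefore a multiple of some $\zeta_\theta$. These vectors span $\R^{k+1}$,
because $\zeta_{\theta_0}\cdot\hat\theta_0>0$.
\end{proof}

\begin{lemma}\label{lem:gamma}
In case (b) of Lemma~\ref{lem:family}, there are $b>0$ and $s_0=(h_0,f_0)$ such
that, under $\pi_\theta$, $\lambda(\nu)$ has the gamma law with shape $b$ and
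rate $\zeta_\theta\cdot s_0>0$. Further, $\omega(t)=w(t)[f_0-\tau(t)h_0]$ on
$\Theta$.
\end{lemma}

\begin{proof}
Let $\Pi_\theta$ be the law of $\lambda(\nu)$ under $\pi_\theta$. For
$n\in\mathcal N$ and $y>0$ put
\[
G_\theta(y)=\int\lambda^{na}e^{-\lambda y}\,\Pi_\theta(d\lambda).
\]
The density of $(Z(X_1),\dots,Z(X_n))$ with respect to $\mu^n$ is
$G_\theta(\zeta_\theta\cdot S_n)$. Since $T_n$ is sufficient and is a function of
$S_n$, for any $\theta,\theta'$ there is a function $g$ such that, almost surely,
\begin{equation}\label{eq:Gratio}
\frac{p_\theta^n}{p^n_{\theta'}}
=\frac{G_\theta(\zeta_\theta\cdot S_n)}{G_{\theta'}(\zeta_{\theta'}\cdot S_n)}
=g(T_n).
\end{equation}

Fix $\theta_0$. The values of $Z$ lie in no affine hyperplane and $\X$ is
connected. So there are points $x_1,\dots,x_{k+1}$ at which the ranges of $DZ$
together span $\R^{k+1}$. For large $n\in\mathcal N$, complete them by a typical
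sample from a member of $\cG_{\theta_0}$. This gives a sample at which $T_n$ is
as close to $\theta_0$ as we wish and $x\mapsto S_n$ is a submersion. Near the
corresponding value of $S_n$, the law of $S_n$ dominates Lebesgue measure, and
$T_n$ is a $C^1$ function of $S_n$. By (\ref{eq:ee}) and (\ref{eq:form}), the
values $s$ of $S_n$ there have $C^1$ coordinates $(\varrho,t)$ given by
\[
s=\varrho\,\hat t-\bar\omega(t),\qquad
\bar\omega(t)=\big(0,\,\omega(t)/w(t)\big),
\]
where $t$ is the value of $T_n$. Restrict these coordinates to a box.

On this box $\zeta_\theta\cdot s>0$ and $\zeta_\theta\cdot\hat t>0$ for all
$\theta$. By (\ref{eq:Gratio}), Fubini's theorem and continuity, the ratio
$G_\theta(\zeta_\theta\cdot s)/G_{\theta'}(\zeta_{\theta'}\cdot s)$ does not
depend on $\varrho$. Put $R_\theta=-G_\theta/G_\theta'$, which is positive and
analytic on $(0,\infty)$. Logarithmic differentiation in $\varrho$ gives
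\begin{equation}\label{eq:R}
\frac{R_\theta(\zeta_\theta\cdot s)}{\zeta_\theta\cdot\hat t}
=\frac{R_{\theta'}(\zeta_{\theta'}\cdot s)}{\zeta_{\theta'}\cdot\hat t}.
\end{equation}
Differentiating again gives
$R_\theta'(\zeta_\theta\cdot s)=R'_{\theta'}(\zeta_{\theta'}\cdot s)$. For
$\theta\neq\theta'$ the two arguments vary independently, because $\zeta_\theta$
and $\zeta_{\theta'}$ are not proportional. So all the derivatives $R_\theta'$
equal one constant $\kappa$, and by analyticity they do so on $(0,\infty)$.

Positivity of $R_\theta$ gives $\kappa\ge0$. If $\kappa=0$, then (\ref{eq:R}),
which holds for an open set of $t$, makes $\zeta_\theta$ and $\zeta_{\theta'}$
proportional. Hence $\kappa>0$ and $R_\theta(y)=\kappa(y+r_\theta)$ with
$r_\theta\ge0$. It follows that $G_\theta(y)\propto(y+r_\theta)^{-1/\kappa}$.
Inverting the Laplace transform,
\[
\Pi_\theta(d\lambda)\propto\lambda^{b-1}e^{-r_\theta\lambda}\,d\lambda,
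\qquad b=1/\kappa-na .
\]
As $\Pi_\theta$ is a probability measure, $b>0$ and $r_\theta>0$.

By (\ref{eq:R}), the number
$(r_\theta-\zeta_\theta\cdot\bar\omega(t))/(\zeta_\theta\cdot\hat t)$ does not
depend on $\theta$. Call it $\xi(t)$. Then
\[
r_\theta=\zeta_\theta\cdot\big(\bar\omega(t)+\xi(t)\hat t\,\big)
\qquad\text{for all }\theta\in\Theta.
\]
The rates $r_\theta$ are determined by the model, and the $\zeta_\theta$ span
$\R^{k+1}$. So the vector in parentheses is a constant $s_0=(h_0,f_0)$,
independent of $t$, of $n$ and of the box. Comparing coordinates gives
$\xi(t)=h_0$ and $\omega(t)=w(t)[f_0-\tau(t)h_0]$. The values of $t$ reached in
this way are dense in $\Theta$, and $\omega$ is continuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
The form (\ref{eq:form}) holds by Lemma~\ref{lem:scalar} or by assumption. Since
$\pi_\theta(\cC_\theta)=1$, Lemmas~\ref{lem:family} and~\ref{lem:gamma} give the
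law of the sequence $Z(X_j)$ stated in (E) when $1\in E$. They give the law and
the offset stated in (P) when $1\notin E$. For $n\in\mathcal N$, the likelihood
ratios of the sample are functions of $S_n$. They therefore equal the likelihood
ratios of $(Z(X_1),\dots,Z(X_n))$, which yields the two formulas for
$p_\theta^n$. The cases exclude each other, because a homogeneous measure cannot
be carried by a hyperplane that misses the origin.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Suppose that (P) holds.

(a) If $\omega=0$, then $f_0=\tau(t)h_0$ for all $t\in\Theta$. So $s_0=0$,
contrary to $\zeta_\theta\cdot s_0>0$.

(b) The closure of $Z(\X)$ is the support of $\mu$, which is a cone. The function
$\psi_\theta$ is linear in $Z$ and is not identically zero, so it is unbounded.

(c) If $d=1$, some component of $f/h$ is strictly monotone on a nondegenerate
compact interval. The image $A$ of this interval under $Z$ has $\mu(A)>0$ and
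meets each ray at most once. The sets $rA$, $1\le r\le2$, are then disjoint, lie
in one compact set, and have measure at least $\mu(A)$. This is impossible, since
$\mu$ is finite on compact sets.
\end{proof}

\begin{remark}
In case (P), comparing exponents and constants in Lemma~\ref{lem:proj} gives, for
nearby $\theta$ and $t$,
\[
J(\theta,t)=a\log\frac{\zeta_\theta\cdot\hat t}{\zeta_t\cdot\hat t}.
\]
This is a logarithmic divergence of the type studied by Wong \cite{Wong}. In case
(E), $J$ is the relative entropy between members of the exponential family.
\end{remark}

\section{Summary}\label{sec:summary}

We asked whether the ratio statistic of the power-law projection theorem can be
sufficient in Fisher's sense. For exchangeable models satisfying (A1)--(A3), in
which the statistic is consistent and is sufficient for infinitely many sample
sizes, there are exactly two possibilities. Either the statistic is equivalent to
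the sample mean of an exponential family, or it contains a nonzero
pseudo-observation and the likelihood is the power law (\ref{eq:lik}). For a
scalar parameter the ratio form need not be assumed, since it follows from
sufficiency among all monotone analytic estimating equations. The homogeneity of
the base measure and the gamma form of the mixing law are also consequences of
sufficiency.

We have not classified general estimating equations with a vector parameter,
where products already give further examples. We also do not know how far
monotonicity, analyticity and the uniformity in (A3) can be relaxed.

\appendix
\section{Proof of the Local Limit Theorem}\label{app}

We prove Lemma~\ref{lem:llt} by adding a small random perturbation to the sample,
following the superstructure method of Davydov \cite{DLS}.

The matrix $W=-Q\dot\psi_t$ is invertible by (A1). The covariance matrix of
$\psi_t$ under $Q$ is nonsingular, because the components of $\psi_t$ have mean
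zero and, by (A3), are linearly independent. By the uniform law of large numbers,
$n^{-1}[\omega(s)+\sum_j\psi_s(X_j)]$ converges to $Q\psi_s$ in $C^1$ for $s$
near $t$. With probability tending to one it therefore has a zero near $t$, and
this zero is $T_n$. Taylor's formula and the central limit theorem show that
$\sqrt n(T_n-t)$ converges in law to a nondegenerate normal vector $N$.

No nontrivial linear combination of the components of $\psi_t$ is constant, and
$\X$ is connected. So the ranges of the matrices $D_x\psi_t(x)$ span $\R^k$.
Choose a smooth, compactly supported $v:\X\to\R^{d\times k}$ for which
$B=Q(D_x\psi_t\,v)$ is invertible. For $y\in\R^k$ with $|y|\le1$, put
\[
X_j^y=X_j+n^{-1/2}v(X_j)y,\qquad
U_n(y)=\sqrt n\,\big(T_n(X_1^y,\dots,X_n^y)-t\big).
\]

For large $n$, the map $X_j\mapsto X_j^y$ is a diffeomorphism of $\X$ that equals
the identity outside a fixed compact set. On that set the density of $Q$ is $C^1$
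and bounded below, so the perturbation changes it by $O(|y|/\sqrt n)$. The
squared Hellinger distance per observation is thus $O(|y|^2/n)$. Writing
$d_{TV}$ for the total variation distance between laws, we get
\begin{equation}\label{eq:tv}
d_{TV}\big(U_n(y),U_n(0)\big)\le C|y| .
\end{equation}

The perturbation changes the averaged estimating function by $o(1)$ in $C^1$ near
$t$, uniformly in $y$. So the perturbed roots converge to $t$ in probability,
uniformly in $y$. Implicit differentiation of (\ref{eq:ee}) then gives
\[
\sup_{|y|\le1}\big|DU_n(y)-W^{-1}B\big|\to0\quad\text{in probability.}
\]

Let $Y$ be uniform on the ball of radius $\varepsilon\le1$ and independent of the
sample. A $C^1$ map on a ball whose derivative is uniformly close to a fixed
invertible matrix is injective. Conditioning on the sample and changing variables,
we therefore get
\[
d_{TV}\big(U_n(Y),\,U_n(0)+W^{-1}BY\big)\to0 .
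\]
Adding a fixed independent vector with a density turns convergence in law into
convergence in total variation. Hence $U_n(0)+W^{-1}BY$ converges in total
variation to $N+W^{-1}BY$, with $N$ independent of $Y$. Together with
(\ref{eq:tv}), this gives
\[
\limsup_nd_{TV}\big(U_n(0),N\big)\le C\varepsilon+d_{TV}\big(N+W^{-1}BY,\,N\big).
\]
Letting $\varepsilon\to0$ completes the proof. \qed

\end{document}
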